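# On the dependence of the strong FIFO condition on the time horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu and Marcotte showed that links with affine delay functions obey a strong FIFO condition, with a constant that decays exponentially in the length of the study period. We ask when one constant serves for all horizons. For feed-forward networks with continuous periodic path flows and mean loads below capacity, such a constant exists if and only if no link is resonant. A link can be resonant only if its static travel time is a rational multiple of the period. Without resonance, strong FIFO also survives, for all horizons, every sufficiently small nonlinear perturbation of the delay functions, even if demand peaks far above capacity. For a single link with a bounded Poisson-driven inflow, whose mean is below capacity and whose peaks are above it, the constant decays as a power of the horizon, and we determine the exponent.

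---

In the link delay model of Friesz et al. [6], a vehicle that finds $x$ vehicles on a link needs the time $D(x)$ to cross it. Zhu and Marcotte [18] based their existence theorem for dynamic equilibria on *strong FIFO*, the requirement that exit times increase at some rate $\gamma>0$. They verified it for entry rates bounded by $B$ in two cases. If $D(x)=\alpha x+\beta$, their proof gives a constant of order $(1+\alpha B)^{-T/\beta}$ over a horizon $T$. If $D$ is nonlinear, they require $B\sup D'<1$.

Later work has established continuity and existence without a quantitative FIFO constant ([8] [9] [12]). Carey and McCartney ([4] [5]) solved the affine model for particular inflows, and Nie and Zhang [13] studied FIFO violations under nonlinear delays. The sufficient conditions for FIFO under nonlinear delays that we know of restrict the slope of $D$ in terms of the peak entry rate ([3] [17] [18]).

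We ask whether the decay of $\gamma$ is real when a given demand pattern exceeds the capacity $1/\alpha$ at times, but not on average. The question bears on the validity of the model, because a small constant means that a small error in the shape of $D$ destroys FIFO (Proposition 2.1).

The answer depends on the arithmetic of the static travel time $\omega=\beta/(1-\rho)$, where $\rho<1$ is the mean entry rate divided by the capacity. Take one link with
$$D(x)=x+\beta,\qquad u(t)=\tfrac34(1+\sin 2\pi t).$$
If $\beta$ is irrational, one constant serves for all horizons and all nearby nonlinear delay functions, although $B\sup D'$ is about $3/2$. If $\beta$ is a multiple of $1/4$, there is no such constant, and delay functions arbitrarily close to $D$ violate FIFO when the demand stops at a suitable instant.

Our starting point is a change of time that turns the exit rate recursion of [6] and [18] into a linear one. It amounts to viewing the link as a FIFO queue shared with permanent customers, as in [2] and in window flow control [16], where rationally related round-trip times are known to sustain oscillations. We also borrow the sliding method [1], the passage from average to uniform contraction in forced systems [15], the estimates of Denjoy and Koksma (see [10]), and the exponent that Kesten [11] attached to random linear recursions.

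Sections 1 and 2 state the problem and analyze one link. Section 3 introduces resonance, and Section 4 contains the main theorems, on feed-forward networks. Section 5 locates the resonances of a link, and Section 6 treats one link under random demand. Path flows are prescribed throughout: we do not study route choice, or networks whose paths create cyclic dependencies between links.

## 1 Formulation of the problem

Let $A$ be a finite set of links and $P$ a finite set of paths. The network is assumed *feed-forward*: the links can be numbered so that the numbers increase along every path, as in any acyclic graph. It is empty at time $0$. The departure rates $h_p$ are nonnegative, measurable and bounded. Delay functions are positive, strictly increasing and continuously differentiable.

Fix a link and omit its index. Let $u=\sum_p u^p$ and $v=\sum_p v^p$ be its entry and exit rates, $U$ and $V$ the cumulative flows, and $x=U-V$ the volume. The equations
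$$\tau(t)=t+D(x(t)),\qquad V(t)=\int_{\{s\ge0:\ \tau(s)\le t\}}u(s)\,ds \tag{1}$$
determine $V$ and the exit time $\tau$ uniquely, in steps of length $D(0)$.

*FIFO* means that $\tau$ is nondecreasing. In that case $V$ is continuous, since a jump of $V$ would make $\tau$ jump down, and therefore
$$V(\tau(t))=U(t). \tag{2}$$
If $\tau$ is also locally bi-Lipschitz, then $v^p=0$ before $D(0)$ and
$$v^p(\tau(t))=u^p(t)/\tau'(t)\quad\text{(a.e.)}. \tag{3}$$
This is the entry rate of path $p$ into its next link. *Strong FIFO* holds with constant $\gamma>0$ if $\tau(t)-\tau(s)\ge\gamma(t-s)$ whenever $t\ge s$.

A *$\delta$-perturbation* of $D(x)=\alpha x+\beta$, where $\alpha,\beta>0$, is a delay function $\tilde D$ with $|\tilde D(0)-\beta|\le\delta$ and $\sup|\tilde D'-\alpha|\le\delta$. A $\delta$-perturbation of $h_p$ is a departure rate $\tilde h_p$ with $\sup|\tilde h_p-h_p|\le\delta$.

**Definition 1.1** *Strong FIFO holds* uniformly *if there is $\gamma>0$ such that, for every $T$, all links satisfy it on $[0,\infty)$ with constant $\gamma$ under the departure rates $h_p1_{[0,T]}$. In an affine network it holds* robustly *if, for some $\delta>0$, one such $\gamma$ serves for all $\delta$-perturbations of the delay functions and departure rates.*

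## 2 Link dynamics

### 2.1 The affine link

Let $D(x)=\alpha x+\beta$ and let $u$ be bounded. Put $b=\alpha u$ and $F=\alpha U$, both zero at negative times, and
$$W(t)=t-\alpha V(t),\qquad w=W'=1-\alpha v.$$

**Theorem 2.1** *Define $H(\theta)=\theta$ for $\theta\le\beta$, and recursively*
$$H(\theta)=\theta+F(H(\theta-\beta)). \tag{4}$$
*Then $W=H^{-1}$, and $\tau(H(\theta))=H(\theta+\beta)$ for $\theta\ge0$. Almost everywhere,*
$$\frac1{w(H(\theta))}=H'(\theta)=\sum_{n\ge0}\Pi_n(\theta),\qquad \Pi_n(\theta)=\prod_{i=1}^n b(H(\theta-i\beta)), \tag{5}$$
$$\tau'=b+w=w/(w\circ\tau). \tag{6}$$

**Proof** By induction, $H$ is locally Lipschitz and $H(\theta)-\theta$ is nondecreasing. Define $V$ by $\alpha V(t)=t-H^{-1}(t)$, so that $V(H(\theta))=U(H(\theta-\beta))$. At $t=H(\theta)$ we get
$$t+\beta+\alpha(U(t)-V(t))=\theta+\beta+F(H(\theta))=H(\theta+\beta).$$
The exit time associated with $V$ is thus strictly increasing and satisfies (2). Since $V=0$ on $[0,\beta]$, we have the solution of (1). Differentiation gives (5) and (6). □

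We call $\gamma(T)=\operatorname{ess\,inf}_{[0,T]}w$ the *margin* of the link. It is the best constant in the inequality $\tau'\ge\alpha u+\gamma$ of [18, Theorem 5.1].

If the inflow stops at time $s$, the derivative of the exit time equals $b+w$ before $s$, $w$ on $(s,\tau(s))$, and $1$ afterwards. A small margin therefore shows when the inflow pauses or stops, and $\gamma(T)$ is the best strong FIFO constant on $[0,T]$ that is valid for all stopping instants. In particular, a single link satisfies strong FIFO uniformly if and only if $\inf_T\gamma(T)>0$.

**Corollary 2.1** *The least value of $\gamma(T)$ over all entry rates $0\le u\le B$ is $\big(\sum_{0\le n<T/\beta}(\alpha B)^n\big)^{-1}$.*

**Proof** The lower bound follows from (5), since $W(t)\le t$ and $\Pi_n(\theta)=0$ for $\theta<n\beta$. To attain it, define recursively $u=B$ on the intervals $H([j\beta,j\beta+\epsilon])$, $j\ge0$, and $u=0$ elsewhere. The $j$th interval lies within $O(\epsilon)$ of $j\beta$, and on it $1/w=\sum_{n\le j}(\alpha B)^n$. □

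Exponential decay is thus unavoidable in the worst case when $\alpha B>1$. The worst inflow, however, is synchronized with the link itself.

### 2.2 Links that are nearly affine

**Proposition 2.1** *Suppose that $0<\delta<\alpha$ and $\gamma(T)<\delta/(\alpha+\delta)$. Then FIFO fails for some $\delta$-perturbation $\tilde D$ and some entry rate $u1_{[0,s]}$ with $s<T$.*

**Proof** We have $v>1/(\alpha+\delta)$ on a subset of $[0,T]$ of positive measure. Choose in it a point $t_n<T$, where $t_j=\tau^j(t_0)$ and $0<t_0<\beta$, such that $V'(t_n)=v(t_n)$ and $U'(t_{n-1})>0$. We can then choose $s\in(t_{n-1},t_n)$ so that $\xi=U(s)-U(t_{n-1})$ differs from $0,x(t_0),\dots,x(t_{n-1})$. Let $\tilde D$ coincide with $D$ near these values and satisfy $\tilde D'(\xi)=\alpha+\delta$.

Assume that FIFO holds for the new data. By (2) and induction, $\tilde\tau=\tau$ near $t_0,\dots,t_{n-1}$ and $\tilde V=V$ near $t_n$. Hence $\tilde x=U(s)-V$ near $t_n$ and $\tilde x(t_n)=\xi$. This gives $\tilde\tau'(t_n)=1-(\alpha+\delta)v(t_n)<0$, a contradiction. □

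For an arbitrary delay function $D$, a *chain* is a sequence with
$$t_{-1}=0\le t_0<D(0),\qquad t_{j+1}=t_j+D\big(U(t_j)-U(t_{j-1})\big).$$
Chains are defined whether or not FIFO holds. Under FIFO they are the orbits of $\tau$, they cover $[0,\infty)$, and $x(t_j)=U(t_j)-U(t_{j-1})$.

**Lemma 2.1** *Given $\alpha,B>0$, $C\ge1$ and $0<r<1$, there are $\delta,\gamma>0$ with the following property. Let $0\le u\le B$ and $\epsilon=\sup|D'-\alpha|\le\delta$, and let every chain satisfy*
$$\prod_{i=j}^{j+l-1}\alpha u(t_i)\le Cr^l\qquad(j,l\ge0). \tag{7}$$
*Then strong FIFO holds on $[0,\infty)$ with constant $\gamma$, and $w=1-\alpha v\ge\gamma$. Moreover $z=1/w$ satisfies, almost everywhere,*
$$z\circ\tau=1+\alpha uz+O(\epsilon),\qquad \tau'=(z\circ\tau)/z+O(\epsilon), \tag{8}$$
*with constants that depend only on $\alpha,B,C,r$.*

**Proof** Fix $\mu>1$ with $\mu r<1$, and put $K=C/(1-\mu r)$ and $\gamma=1/(\mu K)$. We construct $V$ successively on $I_0=[0,D(0)]$, where $V=0$, and on $I_{j+1}=\tau(I_j)$.

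Suppose that $V$ is Lipschitz on $I_j$ with $1\le z\le K$. There we have
$$\tau'=1+D'(x)(u-v)=\alpha u+w+e,\qquad |e|\le\epsilon(B+1/\alpha).$$
For $\delta$ small, $w+e\ge w/\mu\ge\gamma$. So $\tau$ is increasing and bi-Lipschitz on $I_j$, and (2) defines $V$ on $I_{j+1}$. By (3),
$$z\circ\tau=1+\frac{\alpha u}{w+e}\le1+\mu\alpha uz .$$
Iterating along a chain from $z(t_0)=1$ and using (7), we get $1\le z\le K$ on $I_{j+1}$. The function $V$ so constructed solves (1), and the two displayed identities give (8). □

## 3 The limit regime of a link

### 3.1 Profiles and contraction

Let $X=\mathbb R^d/\mathbb Z^d$, with Lebesgue measure, and let $f\in\mathbb R^d$ have rationally independent components. A *profile* is a function $u(t)=\hat u(tf)$, with $\hat u\ge0$ continuous on $X$, such that $\int_0^t(u-\bar u)$ is bounded, where $\bar u=\int_X\hat u$. Any finitely many nonnegative continuous periodic functions are profiles, with $f$ a basis of the group generated by their frequencies. The *periodic case* is $d=1$, $f=1$.

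Fix an affine link and a profile with $\rho=\alpha\bar u<1$. Put
$$c=1-\rho,\qquad\omega=\beta/c,\qquad \hat b=\alpha\hat u.$$
The number $\omega$ is the steady travel time under the constant inflow $\bar u$. For a profile we define $b(t)=\hat b(tf)$ and $F(t)=\int_0^tb$ for all real $t$.

By the Gottschalk–Hedlund theorem [7], a continuous function with bounded integrals along an orbit of a minimal flow on a compact metric space is the derivative, along the flow, of a continuous function. Thus $F(t)=\rho t+g(tf)$, where $g$ is continuous on $X$ and has derivative $\hat b-\rho$ in the direction $f$.

If we write $H(c\phi)=\phi+s$ and $y=\phi f$, one step of (4) becomes the map
$$\Phi(y,s)=(y+\omega f,\ G(y,s)),\qquad G(y,s)=\rho(s-\omega)+g(y+sf). \tag{9}$$
Note that $\partial_sG(y,s)=\hat b(y+sf)\ge0$. For functions $\eta$ on $X$ and real $\sigma$, define
$$(\mathcal K\eta)(y+\omega f)=G(y,\eta(y)),\qquad (S_\sigma\eta)(y)=\sigma+\eta(y+\sigma f).$$
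The operator $\mathcal K$ preserves order, and substitution in (9) shows that
$$S_\sigma\mathcal K\eta=\mathcal KS_\sigma\eta+c\sigma. \tag{10}$$

Take any $M$ with $cM\ge\rho\omega+\max|g|$. The continuous functions $\eta_n^+=\mathcal K^nM$ decrease, and the functions $\eta_n^-=\mathcal K^n(-M)$ increase. Their limits $\eta^+\ge\eta^-$ are fixed points of $\mathcal K$, respectively upper and lower semicontinuous.

**Lemma 3.1** *Let $\eta$ be $\eta^+$ or $\eta^-$, and let $\lambda(y)=\hat b(y+\eta(y)f)$.*

*(i) For every $y$, the function $\sigma\mapsto S_\sigma\eta(y)-c\sigma$ is nondecreasing.*

*(ii) The derivative $\zeta(y)$ of $S_\sigma\eta(y)$ at $\sigma=0$ exists a.e. It satisfies $\zeta\ge c$, $\int\zeta\le1$ and $\zeta(y+\omega f)=c+\lambda(y)\zeta(y)$.*

*(iii) For $\epsilon\ge0$ we have $\int\log(\lambda+\epsilon)\le\log(\rho+\epsilon/c)$.*

**Proof** (i) The property holds for constants. It is preserved by $\mathcal K$, because of (10), and by limits.

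(ii) Existence follows from (i) and the theorems of Lebesgue and Fubini. The difference quotients are at least $c$ and have integral $1$, so Fatou's lemma gives $\int\zeta\le1$. The recursion is the derivative of (10).

(iii) Let $\zeta_1(y)=\zeta(y+\omega f)$. The functions $\log\zeta$ and $\log\zeta_1$ are integrable and have the same integral. Therefore
$$\int\log(\lambda+\epsilon)=\int\log\Big(1-\frac c{\zeta_1}+\frac{\epsilon\zeta}{\zeta_1}\Big).$$
Now apply Jensen's inequality, with $\int1/\zeta_1\ge1$ and $\int\zeta/\zeta_1\le1/c$. □

**Definition 3.1** *The link is* contracting *if, for every $M$ as above, $\eta^+$ and $\eta^-$ equal one continuous function $\eta$, and if for some $n$*
$$\prod_{i=0}^{n-1}\lambda(y+i\omega f)\le\tfrac12\qquad\forall y\in X. \tag{11}$$

The function $\eta$ is then independent of $M$, because $[\eta^-,\eta^+]$ grows with $M$.

**Theorem 3.1** *If $1/\omega$ is not a rational linear combination of $f_1,\dots,f_d$, the link is contracting.*

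**Proof** By the theorems of Kronecker and Weyl, the translation by $\omega f$ has dense half-orbits, and the averages of a continuous function along its orbits converge uniformly to the integral.

We first show that $\eta^+=\eta^-$ almost everywhere. For $\sigma>0$, the set $O_\sigma=\{y:\eta^+(y)<S_\sigma\eta^-(y)\}$ is open. By (10),
$$\eta^+(y)\le S_\sigma\eta^-(y)\ \Rightarrow\ y+\omega f\in O_\sigma. \tag{12}$$
Hence $O_\sigma$ is forward invariant, and is either empty or equal to $X$. The set $\Sigma=\{\sigma>0:O_\sigma=X\}$ contains $(2M,\infty)$. It is open, by semicontinuity and the compactness of $X$.

Suppose that $\sigma_0=\inf\Sigma>0$. For almost every $y$, the function $\sigma\mapsto S_\sigma\eta^-(y)$ is continuous at $\sigma_0$, and then $\eta^+(y)\le S_{\sigma_0}\eta^-(y)$. By (12), $O_{\sigma_0}$ is nonempty, so $\sigma_0\in\Sigma$. This contradicts openness. Thus $\sigma_0=0$, and letting $\sigma\to0$ gives $\eta^+=\eta^-$ a.e.

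It follows that the continuous functions
$$\lambda_N(y)=\max\{\hat b(y+sf):\ \eta_N^-(y)\le s\le\eta_N^+(y)\}$$
decrease a.e. to $\lambda$. By Lemma 3.1(iii), $\int\log(\lambda_N+c^2/2)<0$ for some $N$. Uniform convergence of averages then gives (11) with $\lambda_N$ in place of $\lambda$.

By the mean value theorem, $J=\eta^+-\eta^-$ satisfies $J(y+\omega f)\le\lambda_N(y)J(y)$. Hence $\sup J\le\frac12\sup J$, and $J=0$. The common function is both upper and lower semicontinuous, and $\lambda\le\lambda_N$. □

### 3.2 Resonance

We now restrict attention to the periodic case.

**Definition 3.2** *Let $\omega=m/q$ in lowest terms. A* cycle *is a real sequence $(t_j)_{j\in\mathbb Z}$ with*
$$t_{j+1}=t_j+\beta+F(t_j)-F(t_{j-1}),\qquad t_{j+q}=t_j+m. \tag{13}$$
*Its* multiplier *is $b(t_0)\cdots b(t_{q-1})$. The link is* resonant *if $\omega$ is rational and some cycle has multiplier at least $1$.*

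The functions $E^\pm(\phi)=\phi+\eta^\pm(\phi)$ are increasing solutions of
$$E(\phi+\omega)=c(\phi+\omega)+F(E(\phi)),\qquad\phi\in\mathbb R. \tag{14}$$

**Theorem 3.2** *In the periodic case:*

*(i) a link that is not resonant is contracting;*

*(ii) if (14) has a Lipschitz solution, the link is not resonant.*

**Proof** By Theorem 3.1 we may assume that $\omega=m/q$. In the variables $\phi$ and $t=\phi+s$, the map (9) reads
$$(\phi,t)\mapsto(\phi+\omega,\ c(\phi+\omega)+F(t)).$$
It commutes with the translation by $(1,1)$. Write its $q$th iterate as $(\phi+m,\ R_\phi(t)+m)$. The function $R$ is continuously differentiable, $\partial_\phi R\ge c$, and $\partial_tR$ is the product of $q$ consecutive values of $b$ along the orbit.

Each $t$ is therefore fixed by $R_\phi$ for exactly one value $\phi=\Theta(t)$. The function $\Theta$ is continuously differentiable, and $\Theta(t+1)=\Theta(t)+1$. The relation $c\phi_j=t_j-F(t_{j-1})$ identifies cycles with the orbits of the points $(\Theta(t),t)$. So each $t$ starts exactly one cycle. If $\Lambda(t)$ is its multiplier, then
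$$\Theta'(t)=(1-\Lambda(t))/\partial_\phi R .$$
Since $E^\pm(\phi+m)=E^\pm(\phi)+m$, we also have $\Theta(E^\pm(\phi))=\phi$.

(i) If $\Lambda<1$, then $\Theta$ is a diffeomorphism and $E^+=E^-=\Theta^{-1}$. Any $q$ consecutive factors in (11) have product at most $\max\Lambda<1$.

(ii) Let $E$ be a solution with Lipschitz constant $L$. Then
$$E(\phi+km)-km=R_\phi^k(E(\phi)).$$
This sequence is monotone in $k$, because $R_\phi$ is nondecreasing. It is bounded, because $R_\phi(t)-\rho^qt$ is bounded in $t$. Its limit $E_\infty$ is $L$-Lipschitz and satisfies $\Theta(E_\infty(\phi))=\phi$. In particular $E_\infty(\phi)-\phi$ is bounded, so $E_\infty$ is onto. Hence $|t-t'|\le L|\Theta(t)-\Theta(t')|$ for all $t,t'$. Thus $\Theta'$ never vanishes. Having mean $1$, it is positive, and $\Lambda<1$. □

## 4 Uniform strong FIFO in networks

### 4.1 Propagation through one link

We shall consider sequences of perturbed data, indexed by $k$. The symbol $o(1)$ denotes a quantity that tends to $0$ as $\min(k,t)\to\infty$, outside a null set of instants. Along chains it refers to $\min(k,j)\to\infty$, uniformly over the chains. We modify entry rates on null sets so that the bounds assumed for them hold everywhere.

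**Proposition 4.1** *Let an affine link be contracting for $u=\sum_pu^p$, where the $u^p$ are profiles. Let $D_k$ be $\delta_k$-perturbations of its delay function, with $\delta_k\to0$. Let $u_k^p=u^p+o(1)$ be uniformly bounded entry rates. Then, for large $k$:*

*(i) the chains satisfy (7) with $C$ and $r$ independent of $k$, and the volumes are bounded uniformly in $k$ and $t$;*

*(ii) $v_k^p\le1/\alpha$ and $v_k^p=v^p+o(1)$, where $v^p$ is a profile with mean $\bar u^p$ that does not depend on the perturbations.*

**Proof** (i) Fix $\rho'\in(\rho,1)$. There is a constant $C_1$ such that, for large $k$ and $t\ge s\ge0$,
$$(\sup D_k')\,(U_k(t)-U_k(s))\le\rho'(t-s)+C_1.$$
The steps $d_j=t_{j+1}-t_j$ of a chain thus satisfy
$$D_k(0)\le d_j\le D_k(0)+C_1+\rho'd_{j-1}.$$
They are uniformly bounded, and so are the numbers $x_j=U_k(t_j)-U_k(t_{j-1})$. This step uses only $\rho<1$.

Using the unperturbed function $F$, put
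$$\phi_j=(t_j-F(t_{j-1}))/c,\qquad y_j=\phi_jf,\qquad s_j=t_j-\phi_j .$$
Since $cs_j=g(t_{j-1}f)-\rho d_{j-1}$, we can take $M\ge\sup|s_j|$. Also
$$c(\phi_{j+1}-\phi_j)=D_k(x_j)-F(t_j)+F(t_{j-1})=\beta+o(1).$$
As $s_{j+1}=F(t_j)-\rho\phi_{j+1}$, it follows that $(y_{j+1},s_{j+1})=\Phi(y_j,s_j)+o(1)$.

The map $\Phi$ is uniformly continuous. For fixed $N$, the point $(y_j,s_j)$ is therefore within $o(1)$ of $\Phi^N(y_{j-N},s_{j-N})$, which lies between the graphs of $\eta_N^-$ and $\eta_N^+$. These functions converge uniformly to $\eta$, by Dini's theorem. So $s_j=\eta(y_j)+o(1)$. With $\Psi(y)=y+\eta(y)f$ we obtain
$$t_jf=\Psi(y_j)+o(1),\qquad\alpha u_k(t_j)=\lambda(y_j)+o(1). \tag{15}$$
By (11), any $n$ consecutive factors in (7) have product at most $3/4$ once $j$ and $k$ are large. All factors are bounded, so (7) follows. Lemma 2.1 now applies, and the $x_j$ are the volumes.

(ii) The bound $v_k\le1/\alpha$ is part of Lemma 2.1. By (11), the series
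$$Z(y)=\sum_{l\ge0}\ \prod_{i=1}^l\lambda(y-i\omega f)$$
converges uniformly. By (8) and (15), $z_k(t_{j+1})=1+\lambda(y_j)z_k(t_j)+o(1)$, and $z_k$ is uniformly bounded. Iterating this relation $l$ times, and then letting $l$ grow, gives
$$z_k(t_j)=Z(y_j)+o(1). \tag{16}$$

The map $\Psi$ is a homeomorphism of $X$. Indeed, $\Psi(y+\sigma f)=y+S_\sigma\eta(y)f$, and $\sigma\mapsto S_\sigma\eta(y)$ is an increasing bijection of $\mathbb R$ by Lemma 3.1(i). This shows that $\Psi$ is onto. If $\Psi(y')=\Psi(y)$, then $y'=y+\sigma f$ with $\sigma=\eta(y)-\eta(y')$. Hence $S_\sigma\eta(y)=\eta(y)$ and $\sigma=0$.

We may therefore define a continuous function $\hat v^p$ by
$$\hat v^p(\Psi(y))=\hat u^p(\Psi(y-\omega f))\,Z(y-\omega f)/Z(y).$$
Equations (3), (8), (15) and (16) give $v_k^p(t)=\hat v^p(tf)+o(1)$.

Finally, $|\int_s^{s+L}(u_k^p-v_k^p)|$ is at most the bound on the volumes. Let $k,s\to\infty$ with $sf\to y$. Then $\int_0^L(\hat u^p-\hat v^p)(y+tf)\,dt$ is bounded uniformly in $y$ and $L$. So $v^p(t)=\hat v^p(tf)$ is a profile with mean $\bar u^p$. □

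### 4.2 The main results

Let $D_a(x)=\alpha_ax+\beta_a$ on every link, let the departure rates be profiles, and put
$$\rho_a=\alpha_a\sum_{p\ni a}\bar h_p,\qquad\omega_a=\beta_a/(1-\rho_a).$$

**Theorem 4.1** *Consider a feed-forward network in which, for every link, $\rho_a<1$ and $1/\omega_a$ is not a rational linear combination of $f_1,\dots,f_d$. Then strong FIFO holds robustly.*

The theorem covers continuous periodic departure rates with unrelated periods. It excludes only countably many values of each $\beta_a$, and it places no restriction on the peaks.

**Proof** Otherwise there are, for each $k$, a $1/k$-perturbation and a horizon $T_k$ for which strong FIFO with constant $1/k$ fails at some link.

First let the perturbed departures continue forever. Apply Theorem 3.1 and Proposition 4.1 to the links in order. Part (ii) of the proposition supplies the hypotheses at each new link, with load $\rho_a$. For large $k$, all links then satisfy (7), and the total volume is at most some constant $x^*$.

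Now stop the departures at $T_k$. Nothing changes before $T_k$, and the total volume cannot grow afterwards. No vehicle travels longer than $\sum_aD_{a,k}(x^*)$, which is at most a constant $L$.

Take the links in order again. The entry rate of a link is bounded independently of $k$, by Lemma 2.1 applied upstream. It is unchanged up to $T_k$ and vanishes after $T_k+L$. A chain has a bounded number of terms in $[T_k,T_k+L]$, so (7) still holds with a larger $C$. Lemma 2.1 gives a strong FIFO constant independent of $k$, a contradiction. □

In the periodic case the criterion can be made exact. Go through the links in order. As long as none has been resonant, Theorem 3.2 and Proposition 4.1, applied to the unperturbed data, determine the limiting entry profile of the next link. We call the *network* resonant if this procedure reaches a resonant link. This requires some $\omega_a$ to be rational.

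**Theorem 4.2** *Consider a feed-forward affine network with continuous departure rates of period $1$ and with all $\rho_a<1$. The following are equivalent:*

*(a) the network is not resonant;*

*(b) strong FIFO holds robustly;*

*(c) strong FIFO holds uniformly.*

**Proof** The proof of Theorem 4.1 used only that each link is contracting, so (a) implies (b). Clearly (b) implies (c).

Assume (c), with constant $\gamma$, and suppose that there is a first resonant link. When departures continue forever, its entry rate $\tilde u$ is bounded and $\tilde u-u\to0$, where $u$ is the limiting profile. By the first step of the proof of Proposition 4.1, the volumes on this link and on the earlier ones are bounded. Hence there is $L$ such that, if departures stop at any time $T$, the link is empty after $T+L$. From then on $w=1$.

Put $N=\lceil(L+1)/\beta\rceil$. For the stopped system, (6) gives
$$w(t)=w(\tau^N(t))\,(\tau^N)'(t)\ge\gamma^N\qquad\text{for a.e. }t\in[T-1,T].$$
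These values of $w$ are not affected by the stop. So $w\ge\gamma^N$ on $[0,\infty)$ when departures continue, and the corresponding function $H$ is Lipschitz.

Let $\tilde F(t)=\alpha\int_0^t\tilde u$. For positive integers $k$, put
$$E_k(\phi)=H\big(c\phi+k-\tilde F(k)\big)-k .$$
These functions have a common Lipschitz constant, and $E_k$ vanishes at $\alpha x(k)/c$, which is bounded in $k$. By (4),
$$E_k(\phi+\omega)=c(\phi+\omega)+\tilde F(k+E_k(\phi))-\tilde F(k).$$
Since $\tilde F(k+\cdot)-\tilde F(k)\to F$ locally uniformly, the Arzelà–Ascoli theorem yields a Lipschitz solution of (14). This contradicts Theorem 3.2(ii). □

**Corollary 4.1** *Consider one affine link with a continuous entry rate of period $1$ and $\rho<1$. It is non-resonant if and only if, for some $\delta>0$, every $\delta$-perturbation of its delay function satisfies FIFO under all the entry rates $u1_{[0,T]}$.*

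**Proof** Combine Theorem 4.2 with Proposition 2.1. □

## 5 The location and width of the resonances

Fix one link and a continuous function $b=\alpha u$ of period $1$ with $0<\rho<1$. We let $\beta$, and hence $\omega$, vary.

**Theorem 5.1**

*(i) The denominators of the resonant values of $\omega$ are bounded. In particular, these values are isolated.*

*(ii) A fraction $m/q$ in lowest terms is resonant if $(\max b)(\min b)^{q-1}\ge1$. In particular, every positive integer is resonant if $\max b\ge1$.*

*(iii) Suppose that $b>0$ and that $\log b$ has finite variation $\mathcal V$ over a period. Then $m/q$ in lowest terms is not resonant if $e^{\mathcal V/2}\rho^q<1$.*

For a positive profile with a single peak, $e^{\mathcal V/2}=\max b/\min b$. The thresholds in (ii) and (iii) then differ only by the replacement of $\min b$ with $\rho$.

**Proof** Part (ii) holds because every instant starts a cycle.

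For the other parts, let $\omega=m/q$, $E=E^+$ and $J(\phi)=E(\phi+)-E(\phi-)$. By (14) and the mean value theorem, there is $\xi(\phi)\in[E(\phi-),E(\phi+)]$ with
$$J(\phi+\omega)=b(\xi(\phi))J(\phi).$$
We choose it so that $\xi(\phi+1)=\xi(\phi)+1$. The function $\xi$ is nondecreasing and equals $E$ almost everywhere.

Let $b^*$ be positive, continuous and of period $1$, with $b\le b^*\le b+\epsilon$. Suppose that $\log b^*$ has variation $\mathcal V^*$ over a period, and put $\psi=\log b^*\circ\xi$. The points $\phi+j\omega$, $0\le j<q$, divide the circle into equal arcs. At the left end of an arc, $\psi$ exceeds its mean over the arc by at most its negative variation there. Summing, and using Lemma 3.1(iii), we get
$$\prod_{j=0}^{q-1}b(\xi(\phi+j\omega))\le e^{\mathcal V^*/2}(\rho+\epsilon/c)^q. \tag{17}$$

Suppose that the right side is less than $1$. Since $J(\phi+q\omega)=J(\phi)$, we have $J=0$. Then $E$ is continuous and onto, the left side of (17) is $\Lambda(E(\phi))$, and there is no resonance.

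For (iii) take $b^*=b$ and $\epsilon=0$. For (i) take $b^*$ smooth and $\epsilon=c^2/2$. □

The effect of a resonance is not confined to one exact parameter value. Let $\gamma_*=\lim_{T\to\infty}\operatorname{ess\,inf}_{t\ge T}w(t)$ be the long-run margin.

**Theorem 5.2**

*(i) Suppose that $b>0$ and that $\log b$ has finite variation $\mathcal V$ over a period. Let $\Delta$ be the distance from $\omega$ to the fractions with denominator at most $q_0=1+(\mathcal V+\log2)/\log(1/\rho)$. Then*
$$\gamma_*\ge\tfrac12\,c\,e^{-\mathcal V}\Delta .$$

*(ii) Suppose that $Q=\int_I(b-1)>0$ for some interval $I$, and that $\omega$ is not resonant. Then $\gamma_*\le2c|\omega-m|/Q$ for every integer $m\ge0$.*

When both parts apply, the long-run margin is of exact order $|\omega-m|$ near each positive integer $m$.

**Proof** (i) We may assume $\Delta>0$. The link is then non-resonant by Theorem 5.1, and $\gamma_*=1/\max Z$ by (15) and (16). Iterating the recursion of Lemma 3.1(ii) gives $\zeta\ge cZ$, so $\int Z\le1/c$.

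Dirichlet's theorem gives a reduced fraction $m/q$ with $q\le1/\Delta$ and $|\omega-m/q|<\Delta/q\le1/q^2$. Necessarily $q>q_0$. The points $\phi-i\omega$, $1\le i\le q$, lie one in each of $q$ equal arcs that tile the circle.

Let $P_l(\phi)=\prod_{i=1}^l\lambda(\phi-i\omega)$. The function $\log\lambda=\log b\circ E^+$ has variation $\mathcal V$. Comparison with its means over the arcs gives
$$P_q\le e^{\mathcal V}\rho^q\le\tfrac12 .$$

The arcs $(\phi,\phi+1/q)-i\omega$, $1\le i\le q$, cover the circle at most twice, and the negative variation of $\log\lambda$ is $\mathcal V/2$. Hence $P_l(\phi)\le e^{\mathcal V}P_l(\phi')$ for $l<q$ and $\phi\le\phi'\le\phi+1/q$. Averaging over $\phi'$ yields
$$\sum_{l<q}P_l(\phi)\le e^{\mathcal V}q\int Z\le e^{\mathcal V}q/c .$$
Since $Z(\phi)=\sum_{l<q}P_l(\phi)+P_q(\phi)Z(\phi-q\omega)$, we conclude that $\max Z\le2e^{\mathcal V}/(c\Delta)$.

(ii) By Proposition 4.1, $W(t+m)-W(t)\to cm$. By Theorem 2.1, $W(\tau(t))-W(t)=c\omega$. Hence
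$$\limsup_{t\to\infty}|\tau(t)-t-m|\le c|\omega-m|/\gamma_* .$$
But $\tau'\ge b$, so $\tau(t)-t$ increases by at least $Q$ over every late integer translate of $I$. □

## 6 Random demand

Consider one affine link and a Poisson process of rate $\nu>0$ on the line. Fix $0<\ell<\beta$, and let $N(t)$ be the number of points in $(t-\ell,t]$. For $t\ge0$ let
$$u(t)=\chi(N(t)),$$
where $\chi\ge0$ is bounded. One may think of platoons of duration $\ell$ that arrive at random.

Put $Y=\alpha u(0)$, and assume that $\rho=\mathbb EY<1$ and $\mathbb P(Y>1)>0$. The function $m(s)=\mathbb EY^s$ is strictly convex for $s>0$. There is a unique $\kappa>1$ with $m(\kappa)=1$. Moreover $m<1$ on $(0,\kappa)$ and $m'(\kappa)>0$.

**Theorem 6.1** *Under these assumptions, almost surely,*
$$\lim_{T\to\infty}\frac{\log\gamma(T)}{\log T}=-\frac1{\kappa-1}.$$

**Proof** Let $\mathcal F_t$ be the history of the Poisson process. If $S\ge0$ is a finite stopping time, then $\tau(S)$ is $\mathcal F_S$-measurable and exceeds $S+\ell$. The strong Markov property and induction give the following fact:

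(I) *the variables $b(\tau^j(S))$, $j\ge1$, are independent copies of $Y$, and are independent of $\mathcal F_S$.*

Each $H(\theta)$, $\theta\ge0$, is a stopping time, by (4). For fixed $\theta$, the factors of $\Pi_n(\theta)$ with $i\beta\le\theta$ are therefore independent copies of $Y$. The other factors vanish.

Since $F(t)/t\to\rho$ and $\theta\le H(\theta)\le\theta+F(H(\theta))$, we have $H(\theta)=O(\theta)$ almost surely. So it suffices to show that $Z^*(T)=\operatorname{ess\,sup}_{[0,T]}H'$ satisfies $\log Z^*(T)/\log T\to1/(\kappa-1)$. Below, $T\ge1$, and $C$ denotes constants independent of $T$, $\theta$ and the summation indices.

(i) *Upper bound.* Fix $0<s<\kappa-1$, and let $r=\max\{\rho,m(s),m(s+1)\}<1$. By (5) and independence,
$$\mathbb E[\Pi_j(\theta)^sH'(\theta)]\le\sum_{l\ge0}r^{\max(j,l)}\le C(j+1)r^j .$$
Put $\Gamma_j(t)=\Pi_j(W(t))^s\,1\{0\le W(t)\le T\}$. The substitution $t=H(\theta)$ gives $\mathbb E\int\Gamma_j\le CT(j+1)r^j$.

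Let $\mathcal S$ consist of $0$ and the positive jump times of $N$. Each jump time is a Poisson point, or a Poisson point plus $\ell$. The value $\Gamma_j(t)$ depends only on the points up to $t-\beta$. So both $\Gamma_j(t)$ and $\Gamma_j(t+\ell)$ depend only on points strictly before $t$. Mecke's formula for sums over Poisson points [14] then gives
$$\mathbb E\sum_{t\in\mathcal S}\Gamma_j(t)\le 1_{\{j=0\}}+2\nu\,\mathbb E\int\Gamma_j\le CT(j+1)r^j .$$

For $n\ge1$, $\Pi_n$ is a right-continuous step function that vanishes at $0$. It can jump at $\theta$ only if $t=H(\theta-i\beta)\in\mathcal S$ for some $1\le i\le n$. At such a point,
$$\Pi_n(\theta)=\Pi_{n-i}(W(t))\;b(t)\prod_{l=1}^{i-1}b(\tau^l(t)).$$
The successive elements of $\mathcal S$ are stopping times, and $b$ is bounded. Summing over them and over $i$, and using (I), we find
$$\mathbb E\sup_{[0,T]}\Pi_n^s\le CTn^2r^n .$$
Consequently,
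$$\mathbb P(Z^*(T)>1+2y)\le\sum_{n\ge1}\mathbb P\Big(\sup_{[0,T]}\Pi_n>y/n^2\Big)\le CTy^{-s}.$$
Take $T=2^k$ and $y=T^{(1+\epsilon)/s}$. The Borel–Cantelli lemma and the monotonicity of $Z^*$ give $\limsup\log Z^*(T)/\log T\le(1+\epsilon)/s$. Now let $\epsilon\to0$ and $s\to\kappa-1$.

(ii) *Lower bound.* We first bound the moments of $L(\theta)=H(\theta+\beta)-H(\theta)$. By (4),
$$L(\theta+\beta)=\beta+\int_{H(\theta)}^{H(\theta)+L(\theta)}b .$$
Fix $p\ge1$ and $\rho'\in(\rho,1)$. Bounded convergence gives $\|F(t)\|_p\le\rho't+C$. Given $\mathcal F_{H(\theta)}$, the length $L(\theta)$ is known, and the inflow after $H(\theta)+\ell$ is an independent copy of $u$. Hence $\|L(\theta+\beta)\|_p\le\rho'\|L(\theta)\|_p+C$. Every moment of $L(\theta)$ is thus bounded uniformly in $\theta$.

Let $a=m'(\kappa)$ and $0<\epsilon<\min(a,1)$, and put
$$n=\Big\lfloor\frac{(1-\epsilon)\log T}{(\kappa-1)(a+\epsilon)}\Big\rfloor,\qquad y=e^{(a-\epsilon)n}.$$
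Let $\Pi$ be a product of $n$ independent copies of $Y$. Under the probability $\Pi^\kappa d\mathbb P$, the logarithms of the factors are independent and identically distributed with mean $a$. By the law of large numbers, $\mathbb E[\Pi^\kappa;\ y\le\Pi\le e^{(a+\epsilon)n}]\ge1/2$ for large $T$. Therefore
$$\bar Q:=\beta\,\mathbb E[\Pi;\ \Pi\ge y]\ge\tfrac12\beta e^{-(\kappa-1)(a+\epsilon)n}\ge\tfrac12\beta T^{\epsilon-1}.$$

Put $\theta_i=i(n+1)\beta$ and, for $i\ge1$,
$$Q_i=\int_{\theta_i}^{\theta_i+\beta}\Pi_n(\theta)\,1\{\Pi_n(\theta)\ge y\}\,d\theta .$$
This variable is $\mathcal F_{H(\theta_i)}$-measurable. By (I), its conditional mean given $\mathcal F_{H(\theta_{i-1})}$ is $\bar Q$. The $Q_i$ are therefore uncorrelated. By (5), $Q_i\le L(\theta_i)$. The moment bounds then give, for large $T$,
$$\mathbb EQ_i^2\le T^{\epsilon/2}\bar Q+\mathbb E[L(\theta_i)^2;\ L(\theta_i)>T^{\epsilon/2}]\le2T^{\epsilon/2}\bar Q .$$

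The number $K$ of indices $i\ge1$ with $\theta_i+\beta\le T$ is of order $T/\log T$. By Chebyshev's inequality, all these $Q_i$ vanish with probability at most
$$\frac{2T^{\epsilon/2}}{K\bar Q}=O(T^{-\epsilon/2}\log T).$$
If one of them is positive, then $Z^*(T)\ge y$. Applying the Borel–Cantelli lemma along $T=2^k$, we obtain
$$\liminf_{T\to\infty}\frac{\log Z^*(T)}{\log T}\ge\frac{(1-\epsilon)(a-\epsilon)}{(\kappa-1)(a+\epsilon)} .$$
Letting $\epsilon\to0$ gives the result. □
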